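\documentclass[letterpaper,10pt]{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Approximate Equilibria of Chinese Auctions:\\ A Sharp Threshold at Two}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a Chinese auction the players spread their tickets over several baskets. The prize of each basket goes to the owner of a ticket drawn from it with probability proportional to weight. If tickets are indivisible, there may be no pure Nash equilibrium. We determine how close to an equilibrium the players can always get. For additive valuations, with any number of players, prizes and tickets and with arbitrary ticket weights, there is a pure profile from which no player can more than double her expected utility. Given the list of tickets, an ascending price algorithm attains the factor $2+\varepsilon$ in time polynomial in the input length and $1/\varepsilon$. The factor $2$ is optimal already for two players and two equally valued prizes. For every fixed $\alpha<2$, it is NP-hard to distinguish auctions with an exact pure equilibrium from auctions with no $\alpha$-approximate one.

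The upper bound also holds when baskets are biased towards some players, and it is then tight even with one ticket per player. The same arguments show that $2^d$ is the exact threshold for singleton congestion games with resource-dependent weights and player-specific costs that are polynomials of degree at most $d$ with nonnegative coefficients. Finally, unbiased auctions with monotone submodular valuations have $(1+e)$-approximate pure equilibria, while no finite factor is guaranteed when prizes can be complements.
\end{abstract}

\section{Introduction}

A Chinese auction is a collection of raffles held at the same time, typically to raise money for a charity. Every prize has its own basket, and every participant decides how to divide her tickets among the baskets. One ticket is then drawn from each basket. A single basket is the lottery contest of Tullock \cite{Tullock}, and the baskets are linked because a ticket can be used only once.

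Br\^anzei, Forero, Larson and Miltersen \cite{BFLM} study the pure Nash equilibria of this game. With divisible budgets and strictly positive valuations, they prove that an equilibrium exists. They also introduce a discrete model, closer to real events, in which each player holds indivisible tickets of various weights. Their existence results for this model require one ticket per player, together with common valuations, equal weights, or only two prizes. With several tickets per player they give a counterexample. This leaves the general discrete model without any guarantee of stability in pure strategies. We ask for the smallest $\alpha$ such that every discrete auction has an \emph{$\alpha$-equilibrium}, a pure profile in which no player can multiply her utility by more than $\alpha$.

It is not clear in advance that this number is finite. A heavy ticket can reduce the winning chance of a light one by an arbitrarily large factor, and a deviating player may rearrange all her tickets at once. Incentives also change direction: a player with a small share of a basket avoids her opponents, while a player who dominates several baskets wants her heavy tickets to follow them.

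With one ticket per player, the auction is a weighted singleton congestion game with player-specific linear costs, a class studied by Gairing, Monien and Tiemann \cite{GMT}. Milchtaich \cite{Milchtaich} shows that player-specific singleton games have pure equilibria when the weights are equal, but need not have them for general weights and costs. Bil\`o, Gourv\`es and Monnot \cite{BGM} and Gusev et al.\ \cite{Gusev} consider proportional sharing in which a player's weight depends on the resource she picks. Elkind, Ghosh and Goldberg \cite{EGG} consider simultaneous contests whose prizes are shared equally. For weighted congestion games with common polynomial costs of degree $d$, Caragiannis and Fanelli \cite{CF} prove that $d$-approximate pure equilibria exist. Christodoulou et al.\ \cite{CGGPW} prove nonexistence and NP-completeness for factors of order roughly $\sqrt d$.

Two papers are closest to our question. Drees, Feldotto, Riechers and Skopalik \cite{DFRS} give upper and lower bounds on the existence threshold for approximate pure equilibria in bandwidth allocation games, where resources are shared proportionally. Their players have common values, and their guarantee grows without bound with the ratio of demands to capacities. Siialov, Suzdaltsev and Zhukov \cite{SSZ} show that exact equilibria can fail to exist with one ticket per player and resource-dependent weights. They obtain $(1+o(1))$-approximate equilibria as the number of players grows, for a fixed set of resources and weights in a fixed interval.

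We show that for additive valuations the answer is exactly $2$, with no assumption on the size of the auction or the spread of the weights and values. A $(2+\varepsilon)$-equilibrium can be found in polynomial time, and existence is NP-hard to decide for every factor below $2$. When baskets may be biased, the factor $2$ remains sufficient, and a recursive construction shows that it is necessary even with one ticket per player. This also gives the exact threshold $2^d$ for singleton congestion games with resource-dependent weights and player-specific polynomial costs of degree at most $d$ with nonnegative coefficients. A different argument gives $(1+e)$-equilibria in unbiased auctions with monotone submodular valuations.

The outer loop of our algorithm follows deferred acceptance \cite{GS} and the auction algorithm of Bertsekas \cite{Bertsekas}. Kawase and Iwasaki \cite{KI} obtain approximately stable matchings by running an online rule with cancellation inside such a loop, and our algorithm has the same architecture. The new ingredients are the rule itself, which keeps both a common price and personal prices in each basket, and an inequality showing that these prices control every simultaneous rearrangement of a player's tickets.

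\section{The Model}

There is a set $N$ of players and a set $M$ of $m$ items, each with a basket. Player $i$ owns a finite nonempty set $T_i$ of indivisible tickets, and ticket $t$ has weight $w_t>0$. Let $T$ be the set of all tickets. Tickets are given to the players at no cost.

We allow basket $j$ to have a \emph{bias} $b_{i,j}>0$ for player $i$, so that a ticket $t\in T_i$ weighs $w_{t,j}=b_{i,j}w_t$ in that basket. The auction is \emph{unbiased} if all the biases are $1$. The unbiased auction with additive valuations is the discrete model of \cite{BFLM}.

An \emph{assignment} $a$ puts each ticket in one basket. We write $x_{i,j}$ for the weight of player $i$'s tickets in basket $j$, and $X_j=\sum_i x_{i,j}$ for the \emph{load} of the basket. The draws are independent, and the item of an empty basket is not awarded. Throughout, $0/0=0$.

\begin{definition}
Player $i$ has an \emph{additive valuation} if she has a value $v_{i,j}\ge0$ for each item $j$ and her utility is
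\[
u_i(a)=\sum_{j\in M}v_{i,j}\,\frac{x_{i,j}}{X_j}.
\]
\end{definition}

\begin{definition}
Let $\alpha\ge1$. An assignment $a$ is an \emph{$\alpha$-equilibrium} if $u_i(a_i',a_{-i})\le\alpha\,u_i(a)$ for every player $i$ and every assignment $a_i'$ of all her tickets.
\end{definition}

A $1$-equilibrium is a pure Nash equilibrium. A player who values nothing satisfies this condition in every assignment. In existence proofs we may therefore change her valuation, and we assume that every player values some item. In statements about running time, all numbers are rationals written in binary and the input lists every ticket.

Section \ref{sec:additive} treats additive valuations. It proves the upper bound in Section \ref{sec:existence}, the lower bound and hardness in Section \ref{sec:below}, and the results for one ticket per player in Section \ref{sec:single}. Section \ref{sec:submodular} treats submodular valuations.

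\section{Additive Valuations}\label{sec:additive}

\subsection{Existence}\label{sec:existence}

Each basket will quote a price $Q$ to each player, who evaluates a ticket of weight $w$ as if it won with probability $w/(Q+w)$. The first lemma bounds the error of this evaluation when the player has weight $x$ in the basket and her opponents have weight $Y$. Its proof is in the appendix.

\begin{lemma}\label{lem:ineq}
Let $x,Y\ge0$, $X=x+Y$ and $Q>0$ satisfy $\max\{x,X/2\}\le Q\le X+2x$. Then for every $z\ge0$,
\[
\frac{z}{Y+z}\le\frac{z}{Q+z}+\frac{2x}{X}-\frac{x}{Q}.
\]
\end{lemma}

We next show how a single basket can keep its prices in this range without ever lowering them. Until the end of Lemma \ref{lem:basket} we omit the index of the basket, so $w_t$ denotes the weight of $t$ in this basket.

Break ties between equal weights by a fixed order. The heaviest ticket that a player has in the basket is her \emph{leader}, and her other tickets there are \emph{followers}. The basket has a \emph{common price} $P$ and a \emph{personal price} $Q_i$ for every player $i$. Each ticket $t$ has a \emph{limit} $\tau_t$, which is the highest personal price at which it may stay. The limits are \emph{monotone} if $\tau_s\le\tau_t$ whenever $s$ and $t$ have the same owner and $w_s\le w_t$.

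\begin{definition}
A basket is \emph{balanced} if the following hold:
\begin{itemize}
\item[(B1)] $P\le X\le 2P$.
\item[(B2)] $\max\{P,x_i\}\le Q_i\le P+2x_i$ for every player $i$.
\item[(B3)] $\tau_t\ge Q_i$ for every player $i$ and every ticket $t$ of hers in the basket.
\item[(B4)] $\tau_t\ge P+w_t$ for every follower $t$ in the basket.
\end{itemize}
\end{definition}

An empty basket with zero prices is balanced. Raising limits preserves balance.

\begin{lemma}\label{lem:basket}
Suppose that a ticket $t^*$ of player $h$ arrives at a balanced basket, with $\tau_{t^*}\ge Q_h+w_{t^*}$. Suppose also that the limits of $t^*$ and the tickets in the basket are monotone. Then one can insert $t^*$, eject some tickets (possibly including $t^*$) and raise some prices so that:
\begin{enumerate}
\item the basket is balanced again;
\item every ejected ticket $t$, with owner $i$, satisfies $\tau_t\le Q_i+w_t$ at the new prices.
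\end{enumerate}
This takes polynomially many arithmetic operations.
\end{lemma}

\begin{proof}
Every ticket involved satisfies
\begin{equation}\label{eq:tauw}
\tau_t\ge w_t .
\end{equation}
For $t^*$ this follows from the hypothesis, and for the others from (B2) and (B3). We proceed in three steps. After the first step, and after every iteration of the other two, we maintain (B3), (B4) and
\begin{equation}\label{eq:inv}
P\le X,\qquad P\le Q_i\le P+2x_i\quad\text{for all } i.
\end{equation}
Prices never decrease, so it suffices to check the second claim at the moment of ejection.

\medskip\noindent
\emph{Step 1.} Insert $t^*$. If it replaces a ticket $s$ as the leader of $h$, and $\tau_s<P+w_s$, eject $s$.

The ticket $t^*$ satisfies (B3) and (B4), since $\tau_{t^*}\ge Q_h+w_{t^*}\ge P+w_{t^*}$. The only old ticket that can become a follower is $s$, and it stays only if it satisfies (B4). If it is ejected, then $w_s\le w_{t^*}$ and $\tau_s<Q_h+w_s$. In either case $X$ and $x_h$ are at least their original values, so (\ref{eq:inv}) holds.

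\medskip\noindent
\emph{Step 2.} While $x_h>Q_h$, let $s$ be the lightest ticket of $h$ in the basket. Set $Q_h\leftarrow\min\{x_h,\tau_s\}$, and eject $s$ if $\tau_s<x_h$.

By (B3), $Q_h$ does not decrease. By monotonicity, (B3) still holds afterwards. If $s$ stays, then $Q_h=x_h$, so (\ref{eq:inv}) holds and the step ends.

Suppose that $s$ is ejected, and let $x_h$ and $X$ denote the weights just before its removal. By (\ref{eq:tauw}) we have $w_s\le\tau_s<x_h$, so $h$ has another ticket in the basket. Hence $s$ is a follower and $w_s\le x_h/2$. This gives
\[
Q_h=\tau_s<x_h\le2(x_h-w_s),
\]
and (B4) gives
\[
X-w_s\ge x_h-w_s>\tau_s-w_s\ge P.
\]
Thus (\ref{eq:inv}) survives the removal. The second claim holds because $\tau_s=Q_h$.

At the end of this step $x_i\le Q_i$ for all $i$. This remains true, because from now on weights only fall and prices only rise.

\medskip\noindent
\emph{Step 3.} Define the \emph{exit price} of a ticket in the basket by $\pi_t=\tau_t$ for a leader and $\pi_t=\tau_t-w_t$ for a follower. While $X>2P$, let $s$ be a ticket with the least exit price. Set $P\leftarrow\min\{X/2,\pi_s\}$, set $Q_i\leftarrow\max\{Q_i,P\}$ for all $i$, and eject $s$ if $\pi_s<X/2$.

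By (B3), (B4) and (\ref{eq:inv}), all exit prices are at least the old value of $P$, so $P$ does not decrease. The new $P$ is at most every exit price and at most $X/2$. Therefore (B3), (B4) and (\ref{eq:inv}) hold after the prices are updated. If $s$ stays, then $X=2P$ and the step ends.

Otherwise $P=\pi_s<X/2$. Let $i$ own $s$, and again let $x_i$ and $X$ denote the weights before the removal. There are two cases.
\begin{itemize}
\item \emph{$s$ is a follower.} The leader of $i$ stays, so $w_s\le x_i-w_s\le X-w_s$. Hence $X-w_s\ge X/2>P$. By (B3),
\[
Q_i\le\tau_s=P+w_s\le P+(x_i-w_s).
\]
\item \emph{$s$ is a leader.} A follower $t$ of $i$ would have $\pi_t<\tau_t\le\tau_s=\pi_s$, so $i$ has no other ticket in the basket. By (\ref{eq:tauw}), $w_s\le\tau_s=P<X/2$, and hence $X-w_s>P$. By (B3), $Q_i\le\tau_s=P$.
\end{itemize}
In both cases (\ref{eq:inv}) survives the removal, and $\tau_s\le P+w_s\le Q_i+w_s$.

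\medskip
In Steps 2 and 3, every iteration either ejects a ticket or is the last one of its step. At the end we have $X\le2P$ and $x_i\le Q_i$ for all $i$, together with (\ref{eq:inv}), (B3) and (B4). The basket is therefore balanced.
\end{proof}

We now connect the baskets. Write $P_j$ and $Q_{i,j}$ for the prices of basket $j$, and fix $\varepsilon\in(0,1]$. For a ticket $t\in T_i$, define its \emph{best offer} and its limit in basket $j$ at the current prices by
\begin{equation}\label{eq:limits}
\lambda_t=\max_{k\in M}\frac{v_{i,k}\,w_{t,k}}{Q_{i,k}+w_{t,k}}>0,
\qquad
\tau_{t,j}=(1+\varepsilon)\,\frac{v_{i,j}\,w_{t,j}}{\lambda_t}.
\end{equation}

\begin{algorithm}[ht]
\caption{Ascending Prices for Discrete Budgets}\label{alg}
Start with empty baskets and all prices equal to $0$\;
\While{some ticket $t^*$ is in no basket}{
Compute the best offers and the limits by (\ref{eq:limits})\;
Choose a basket $j$ that attains the maximum in $\lambda_{t^*}$\;
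Apply Lemma \ref{lem:basket} to $t^*$ and basket $j$, holding the limits fixed\;
}
\end{algorithm}

\begin{theorem}\label{thm:main}
Chinese auctions with additive valuations and discrete budgets have a $2$-equilibrium, for arbitrary weights and biases. Algorithm \ref{alg} computes a $(2+2\varepsilon)$-equilibrium in time polynomial in the input length and $1/\varepsilon$.
\end{theorem}

\begin{proof}
\emph{The baskets stay balanced.} For $t\in T_i$ we can rewrite the limit as
\begin{equation}\label{eq:mono}
\tau_{t,j}=(1+\varepsilon)\,v_{i,j}b_{i,j}\min_{k:\,v_{i,k}>0}\frac{Q_{i,k}+b_{i,k}w_t}{v_{i,k}b_{i,k}}.
\end{equation}
This is nondecreasing in $w_t$, so the limits are monotone. It is also nondecreasing in the prices, so recomputing the limits between rounds only raises them. When a ticket $t\in T_i$ chooses basket $j$, (\ref{eq:limits}) gives
\begin{equation}\label{eq:entry}
\tau_{t,j}=(1+\varepsilon)(Q_{i,j}+w_{t,j}).
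\end{equation}
By induction, Lemma \ref{lem:basket} applies in every round, and all the baskets are balanced between rounds.

\medskip\noindent
\emph{Running time.} Suppose that $t\in T_i$ enters basket $j$ and is ejected in the same round or a later one. Its limit in the round of ejection is at least its limit on entry. By (\ref{eq:entry}) and the second claim of Lemma \ref{lem:basket}, the quantity $Q_{i,j}+w_{t,j}$ has grown by a factor of at least $1+\varepsilon$ during the stay.

Let $W_j=\sum_{s\in T}w_{s,j}$. By (B1) and (B2), this quantity always lies between $w_{t,j}$ and $4W_j$. So $t$ is ejected from $j$ at most $\log_{1+\varepsilon}(4W_j/w_{t,j})$ times. The number of rounds is $|T|$ plus the number of ejections, which is polynomial.

The numbers also stay short. Every new price is a sum of weights, half of such a sum, or, by (\ref{eq:mono}), of the form $cQ+c'$. Here $Q$ is a price from the start of the round, and $c,c'$ are formed from $\varepsilon$ and a bounded number of input numbers. Hence there is an integer $D$ of polynomial length such that after $r$ rounds all prices are integer multiples of $D^{-r}$.

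\medskip\noindent
\emph{Approximation.} Let $a$ be the final assignment, and use the final prices and best offers. Fix a player $i$, and put $J=\{j:Q_{i,j}>0\}$. By (B1) and (B2), the baskets outside $J$ are empty. Define
\[
A=\sum_{j\in J}v_{i,j}\frac{x_{i,j}}{Q_{i,j}}.
\]
Since $Q_{i,j}\ge X_j/2$, we have $A\le2u_i(a)$. If $t\in T_i$ lies in basket $j$, then (B3) and (\ref{eq:limits}) give $\lambda_t\le(1+\varepsilon)v_{i,j}w_{t,j}/Q_{i,j}$. Therefore
\begin{equation}\label{eq:sumlambda}
\sum_{t\in T_i}\lambda_t\le(1+\varepsilon)A.
\end{equation}

Consider any deviation $a_i'$. Let $Z_j$ be the set of tickets it puts in basket $j$, and let $z_j$ be their weight there. By the definition of the best offers,
\begin{equation}\label{eq:dev}
v_{i,j}\frac{z_j}{Q_{i,j}+z_j}\le\sum_{t\in Z_j}\frac{v_{i,j}w_{t,j}}{Q_{i,j}+w_{t,j}}\le\sum_{t\in Z_j}\lambda_t .
\end{equation}
Let $Y_j=X_j-x_{i,j}$. For $j\in J$, conditions (B1) and (B2) imply the hypothesis of Lemma \ref{lem:ineq}. For $j\notin J$ we have $Y_j=Q_{i,j}=0$. Thus
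\begin{align*}
u_i(a_i',a_{-i})=\sum_{j\in M}v_{i,j}\frac{z_j}{Y_j+z_j}
&\le\sum_{j\in M}v_{i,j}\frac{z_j}{Q_{i,j}+z_j}+2u_i(a)-A\\
&\le2u_i(a)+\varepsilon A\\
&\le(2+2\varepsilon)\,u_i(a),
\end{align*}
where the second inequality uses (\ref{eq:dev}) and (\ref{eq:sumlambda}).

Finally, there are finitely many assignments. One of them is therefore a $(2+2\varepsilon)$-equilibrium for arbitrarily small $\varepsilon$, and it is a $2$-equilibrium.
\end{proof}

The polynomial running time is proved for the factor $2+2\varepsilon$. For the factor $2$ itself we prove only existence.

\subsection{Factors Below Two}\label{sec:below}

The next example is a version of the counterexample in \cite{BFLM} with unequal tickets. One player chases the other with a heavy ticket, and uses a light ticket to collect the remaining item.

\begin{proposition}\label{prop:lower}
For every $\alpha<2$, there is an unbiased Chinese auction with two players, two items, three tickets and all values equal to $1$ that has no $\alpha$-equilibrium.
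\end{proposition}

\begin{proof}
Choose $G\ge3$ with $(2G+1)/(G+2)>\alpha$. Player 1 has tickets of weights $G$ and $1/G$, and player 2 has one ticket of weight $1$.

If player 2 shares a basket with the heavy ticket, she gets at most $1/(G+1)$. The other basket would give her at least $G/(G+1)$, which is better by a factor $G>\alpha$.

Otherwise player 1 gets at most $1+1/(G+1)$. By putting her heavy ticket with player 2 and her light ticket in the other basket, she gets $1+G/(G+1)$. The ratio is at least $(2G+1)/(G+2)>\alpha$.
\end{proof}

As in \cite{DFRS,CGGPW}, we turn nonexistence into hardness by letting players escape from the counterexample exactly when an instance of a hard problem has a solution.

\begin{theorem}\label{thm:hard}
Fix a rational $\alpha\in[1,2)$, and consider unbiased Chinese auctions with additive valuations and at most two tickets per player. It is NP-hard to distinguish those that have a pure Nash equilibrium from those that have no $\alpha$-equilibrium. Deciding whether such an auction has an $\alpha$-equilibrium is NP-complete.
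\end{theorem}

\begin{proof}
Membership in NP holds because each player has at most $m^2$ strategies. For hardness, take a 3SAT formula with $K\ge1$ clauses. Choose an integer $G=O(K)$ such that
\[
G\ge2(K+1)\qquad\text{and}\qquad\frac{2G-K}{G+2}>\alpha.
\]
The items are $A$, $B$, an item $D_y$ for each variable $y$, and an item $C_\ell$ for each literal $\ell$. The players are as follows, and all values not listed are zero.
\begin{itemize}
\item The \emph{seeker} has tickets of weights $G$ and $1/G$. She values $A$ and $B$ at $1$.
\item Each \emph{clause player} has one ticket of weight $1$. She values $A$ and $B$ at $1$, and she values $C_\ell$ at $K$ for each literal $\ell$ of her clause.
\item For each literal $\ell$ of a variable $y$, the \emph{literal player} $\ell$ has one ticket of weight $G^2$. She values $C_\ell$ and $D_y$ at $1$.
\end{itemize}

Suppose that the formula has a satisfying assignment. Put the player of each true literal in the basket of her variable, and the player of each false literal $\ell$ in $C_\ell$. Put one ticket of the seeker in $A$ and the other in $B$. Put each clause player in the basket of a true literal of her clause, in a way that minimizes the sum of the squared loads of these baskets.

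The seeker gets $2$ and each literal player gets $1$, which is the most they can get. By minimality, no clause player gains by moving to another true literal. Each clause player gets at least $K/K=1$, while $A$, $B$ and the baskets of false literals offer her less than $1$. So this is a pure Nash equilibrium.

Conversely, suppose that there is an $\alpha$-equilibrium. Every player with one ticket can get positive utility, so her ticket is in a basket that she values. The two literal players of a variable $y$ cannot both be in $D_y$. Each would get at most $1/2$, while moving to $C_\ell$ would give at least
\[
\frac{G^2}{G^2+K+G+1}\ge\frac{G}{G+2}>\frac{\alpha}{2}.
\]
So for each variable we can pick a literal $\ell$ whose player is in $C_\ell$, and declare it false. We claim that this truth assignment satisfies the formula.

One of $A$ and $B$ does not contain the seeker's heavy ticket, and it offers any clause player at least $1/(K+1)$. Hence every clause player has utility greater than $1/(2(K+1))\ge1/G$. It follows that no clause player shares $A$ or $B$ with the heavy ticket. It also follows that no clause player is in the basket of a false literal, where she would get at most $K/G^2$.

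Assume that some clause is false. Then its player is in $A$ or $B$, say in $A$, so the heavy ticket is not in $A$. There are two cases.
\begin{itemize}
\item If $B$ also contains a clause player, then the heavy ticket is in neither basket, and the seeker gets at most $1/G$. Moving the heavy ticket to $A$ gives her at least $G/(G+K)\ge1/2\ge2/G$.
\item Otherwise the seeker gets at most $1+1/G$. Putting the heavy ticket in $A$ and the light ticket in $B$ gives her at least $1+G/(G+K)\ge2-K/G$.
\end{itemize}
In both cases she improves by a factor greater than $\alpha$, a contradiction.
\end{proof}

\subsection{Indivisible Budgets}\label{sec:single}

Following \cite{BFLM}, we say that budgets are \emph{indivisible} if each player has a single ticket. The chase in Proposition \ref{prop:lower} needs two tickets. We now show that biased baskets make the factor $2$ necessary without it.

It is convenient to work with costs. In a \emph{singleton congestion game}, player $i$ chooses one basket $j$ from a nonempty set $M_i\subseteq M$ and adds a weight $w_{i,j}>0$ to its load. She pays $c_{i,j}(X_j)$, where $c_{i,j}$ is nonnegative and nondecreasing. She is \emph{$\alpha$-stable} in basket $j$ if
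\[
c_{i,j}(X_j)\le\alpha\,c_{i,k}(X_k+w_{i,k})\qquad\text{for all }k\in M_i\setminus\{j\}.
\]
An $\alpha$-equilibrium of this game is a profile in which all players are $\alpha$-stable.

\begin{lemma}\label{lem:amplifier}
For every $\alpha\in[1,2)$, there is a singleton congestion game with costs $c_{i,j}(X)=\gamma_{i,j}X$, where $\gamma_{i,j}>0$, that has no $\alpha$-equilibrium.
\end{lemma}

\begin{proof}
We allow zero weights during the construction. This loses nothing: in the resulting game each of the finitely many profiles violates a stability condition strictly, and the violations persist when the zero weights are made slightly positive.

For $\kappa\ge1$, a \emph{$\kappa$-amplifier} is a game with linear costs and a distinguished basket, its \emph{port}, with the following property. Add a fixed external load $E\in\{0,1\}$ to the port, and take any profile in which all players are $\alpha$-stable. Then the total load of the port is $0$ if $E=0$, and it is at least $\kappa$ if $E=1$. A single basket with no players is a $1$-amplifier.

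Since $\alpha<2$, we can fix $\delta>0$ such that
\[
\rho=\frac{4(1-2\delta)}{\alpha^2}>1.
\]
We build a $\rho\kappa$-amplifier from $\kappa$-amplifiers. Choose an integer $L\ge\rho\kappa/\delta$. Take a new port $O$ and $L$ disjoint $\kappa$-amplifiers with ports $C_1,\dots,C_L$. For each $r\in\{1,\dots,L\}$ add two players, each choosing between $O$ and $C_r$.
\begin{itemize}
\item \emph{Guard} $r$ has weight $0$ and cost coefficient $1$ in $O$. She has weight $1$ and coefficient $\alpha(r+1)\delta/\kappa$ in $C_r$.
\item \emph{Runner} $r$ has weight $\delta$ and coefficient $1$ in $O$. She has weight $0$ and coefficient $2(1+L\delta)$ in $C_r$.
\end{itemize}
Add an external load $E\in\{0,1\}$ to $O$, and consider a profile in which everyone is $\alpha$-stable. Let $q$ be the number of runners in $O$, so that the load of $O$ is $X=E+q\delta$. The external load of the $r$th amplifier is $1$ if guard $r$ is in $C_r$, and $0$ otherwise.

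If guard $r$ is in $O$, then $C_r$ has load $0$. Runner $r$ must then be in $C_r$, since she pays nothing there and would pay at least $\delta$ in $O$. Stability of the guard gives
\begin{equation}\label{eq:guardin}
X\le\alpha^2(r+1)\delta/\kappa .
\end{equation}
If guard $r$ is in $C_r$, then $C_r$ has load at least $\kappa$. Runner $r$ must then be in $O$, since she pays at most $1+L\delta$ there and would pay at least twice that bound in $C_r$. Stability of the guard gives
\begin{equation}\label{eq:guardout}
X\ge(r+1)\delta .
\end{equation}

Let $E=0$. If $q\ge1$, then some runner $r\ge q$ is in $O$, and (\ref{eq:guardout}) gives $q\delta=X\ge(q+1)\delta$. This is impossible, so $X=0$.

Let $E=1$. If $q=L$, then $X\ge\rho\kappa$ by the choice of $L$. Otherwise some runner $r\le q+1$ is not in $O$, and (\ref{eq:guardin}) gives
\[
\frac{\kappa}{\alpha^2}X\le(q+2)\delta=X-1+2\delta .
\]
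Since $1-p\le1/(4p)$ for all $p>0$, we obtain
\[
1-2\delta\le X\Bigl(1-\frac{\kappa}{\alpha^2}\Bigr)\le\frac{\alpha^2}{4\kappa}X,
\]
that is, $X\ge\rho\kappa$. We have built a $\rho\kappa$-amplifier.

Repeating the construction gives a $\kappa$-amplifier with $\kappa>\alpha$. Take two disjoint copies, and add one player who chooses between the two ports, with weight $1$ and coefficient $1$ in both. In an $\alpha$-equilibrium, her port would have load at least $\kappa$ and the other port would have load $0$. By moving she would reduce her cost from at least $\kappa$ to $1$. Hence there is no $\alpha$-equilibrium.
\end{proof}

\begin{theorem}\label{thm:single}
For every $\alpha<2$, Chinese auctions with additive valuations, indivisible budgets and biased baskets can fail to have an $\alpha$-equilibrium.
\end{theorem}

\begin{proof}
Take the game of Lemma \ref{lem:amplifier}, and give each player one ticket of weight $1$. For $j\in M_i$, set $b_{i,j}=w_{i,j}$ and $v_{i,j}=1/(\gamma_{i,j}w_{i,j})$. For $j\notin M_i$, set $b_{i,j}=1$ and $v_{i,j}=0$. In an $\alpha$-equilibrium of this auction, each player $i$ uses a basket in $M_i$. Her utility in such a basket is the reciprocal of her cost, so the assignment would be an $\alpha$-equilibrium of the congestion game.
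\end{proof}

With one ticket per player, the ascending price algorithm does not need linear costs.

\begin{theorem}\label{thm:congestion}
Let $\varepsilon\in(0,1]$. Every singleton congestion game has a profile in which each player $i$, in her basket $j$, satisfies
\begin{equation}\label{eq:cong}
c_{i,j}\Bigl(\frac{X_j}{2+2\varepsilon}\Bigr)\le c_{i,k}(X_k+w_{i,k})\qquad\text{for all }k\in M_i\setminus\{j\}.
\end{equation}
If all costs are polynomials of degree at most $d\ge1$ with nonnegative coefficients, then there is a $2^d$-equilibrium. No smaller factor is guaranteed for this class.
\end{theorem}

\begin{proof}
Treat each player as one ticket, and modify Algorithm \ref{alg} as follows. An unplaced player $i$ enters a basket $j\in M_i$ that minimizes $c_{i,j}(P_j+w_{i,j})$. She receives the limit $(1+\varepsilon)(P_j+w_{i,j})$, which stays fixed until she is ejected.

Before she enters, $Q_{i,j}=P_j$ by (B2), so (\ref{eq:entry}) holds. Monotonicity of the limits is vacuous. Thus Lemma \ref{lem:basket} applies, and the number of rounds is bounded as in Theorem \ref{thm:main}.

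Let $i$ end in basket $j$, and let $P'$ denote the common prices when she last chose it. By (B1), (B2) and (B3), the final loads satisfy
\[
X_j\le2Q_{i,j}\le(2+2\varepsilon)(P_j'+w_{i,j}),\qquad P_k'\le P_k\le X_k .
\]
Her choice of $j$ gives $c_{i,j}(P_j'+w_{i,j})\le c_{i,k}(P_k'+w_{i,k})$, and (\ref{eq:cong}) follows.

For the polynomials in the statement, $c(\theta X)\le\theta^dc(X)$ whenever $\theta\ge1$. So the profile is a $(2+2\varepsilon)^d$-equilibrium, and a $2^d$-equilibrium exists because there are finitely many profiles. For the lower bound, raise the costs in Lemma \ref{lem:amplifier} to the power $d$. The resulting game has no $\alpha^d$-equilibrium, and $\alpha<2$ was arbitrary.
\end{proof}

All our lower bounds use unequal tickets within one budget, or biased baskets. We do not determine the best factor for unbiased auctions with identical tickets or with one ticket per player. Theorem \ref{thm:main} bounds it by $2$.

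\section{Submodular Valuations}\label{sec:submodular}

Prizes are often substitutes, so that one is worth less to a player who also wins another. In this section player $i$ has a function $f_i:2^M\to\mathbb{R}_{\ge0}$ with $f_i(\emptyset)=0$, and $u_i(a)$ is the expected value under $f_i$ of the set of items she wins. Write $f_i(k\mid S)=f_i(S\cup\{k\})-f_i(S)$. The valuation is \emph{monotone submodular} if $f_i(k\mid S)$ is nonnegative and nonincreasing in $S$.

The marginal value of an item can now rise when a player loses ground elsewhere, so the argument of Theorem \ref{thm:main} does not apply. Instead we credit each ticket with a part of its owner's utility, and maximize a weighted sum of logarithms of the credits. This is the objective of Eisenberg and Gale \cite{EG}, applied to individual tickets over polymatroids of the kind studied by Fujishige \cite{Fujishige}. The last step of the proof adds a deviation on top of the current winnings. It is the usual argument for greedy submodular maximization, which Amanatidis et al.\ \cite{ABLLR} also use for approximate equilibria of round-robin.

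\begin{theorem}\label{thm:submodular}
Unbiased Chinese auctions with monotone submodular valuations and discrete budgets have a $(1+e)$-equilibrium.
\end{theorem}

\begin{proof}
For an assignment $a$ and a set $U\subseteq T_i$, let $R_a(U)$ be the random set of items whose drawn ticket belongs to $U$. It contains the items independently of one another. Call a vector $y\in\mathbb{R}_{>0}^T$ \emph{feasible} for $a$ if
\[
y(U):=\sum_{t\in U}y_t\le\E f_i(R_a(U))\qquad\text{for all $i$ and all }U\subseteq T_i .
\]
Some assignment has a feasible vector: put each player's tickets on an item that she values, and take $y$ small. Choose a feasible pair $(a,y)$ that maximizes
\[
\Phi(y)=\sum_{t\in T}w_t\ln y_t .
\]
The maximum is attained, since there are finitely many assignments, the feasible vectors are bounded, and $\Phi$ tends to $-\infty$ as any coordinate tends to $0$.

Fix a player $i$. Let $R=R_a(T_i)$ and $\mu_k=\E f_i(k\mid R)$. We claim that
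\begin{equation}\label{eq:credit}
\frac{w_t}{X_k+w_t}\,\mu_k\le e\,y_t\qquad\text{for all }t\in T_i\text{ and }k\in M.
\end{equation}
We may assume that $\mu_k>0$. Remove $t$ from its basket, and call the resulting partial assignment $a^-$. No other ticket becomes less likely to be drawn. By monotonicity, $y$ still satisfies, for $a^-$, the constraints of all sets that do not contain $t$. Also, player $i$ becomes no more likely to win any item. By submodularity,
\begin{equation}\label{eq:marginal}
\E f_i\bigl(k\mid R_{a^-}(V)\bigr)\ge\mu_k\qquad\text{for all }V\subseteq T_i\setminus\{t\}.
\end{equation}

Let $X^-\le X_k$ be the load of basket $k$ in $a^-$. Put $t$ in basket $k$, obtaining an assignment $a'$, and let $p=w_t/(X^-+w_t)$. Define
\[
y_s'=\begin{cases}
p\,\mu_k & \text{if } s=t,\\
(1-p)\,y_s & \text{if $s\ne t$ and $s$ is in basket $k$},\\
y_s & \text{otherwise.}
\end{cases}
\]
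We check that $y'$ is feasible for $a'$. Let $U\subseteq T_h$ for some player $h$, and let $V$ be the set of tickets of $U$ that $a'$ puts outside basket $k$.
\begin{itemize}
\item With probability $1-p$, ticket $t$ is not drawn. The draws are then distributed as in $a^-$, so the conditional expected value of $R_{a'}(U)$ under $f_h$ is at least $y(U\setminus\{t\})$.
\item With probability $p$, ticket $t$ is drawn. The set $R_{a'}(U)$ is then distributed as $R_{a^-}(V)$, with $k$ added if $t\in U$. By (\ref{eq:marginal}), its conditional expected value is at least $y(V)+\mu_k\mathbf{1}[t\in U]$.
\end{itemize}
Therefore
\[
\E f_h(R_{a'}(U))\ge(1-p)\,y(U\setminus\{t\})+p\,y(V)+p\,\mu_k\mathbf{1}[t\in U]=y'(U).
\]

The other tickets in basket $k$ have total weight $X^-$. Their contribution to $\Phi$ falls by $X^-\ln(1+w_t/X^-)\le w_t$, where the left side is read as $0$ if $X^-=0$. By the choice of $(a,y)$,
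\[
0\ge\Phi(y')-\Phi(y)\ge w_t\ln\frac{p\,\mu_k}{y_t}-w_t .
\]
Thus $p\mu_k\le ey_t$, which implies (\ref{eq:credit}).

Now consider a deviation $a_i'$ that puts a set $Z_k$ of tickets, of weight $z_k$, in each basket $k$. Let $\sigma_k=x_{i,k}/X_k$ and $q_k=z_k/(X_k+z_k)$. After the deviation, player $i$ wins item $k$ with probability
\[
\frac{z_k}{X_k-x_{i,k}+z_k}\le\frac{x_{i,k}+z_k}{X_k+z_k}=1-(1-\sigma_k)(1-q_k).
\]
Let $S$ be a random set, independent of $R$, that contains each item $k$ independently with probability $q_k$. The right side above is the probability that $k\in R\cup S$. Monotonicity, submodularity and (\ref{eq:credit}) give
\begin{align*}
u_i(a_i',a_{-i})\le\E f_i(R\cup S)
&\le u_i(a)+\sum_{k\in M}q_k\mu_k\\
&\le u_i(a)+\sum_{k\in M}\sum_{t\in Z_k}\frac{w_t}{X_k+w_t}\,\mu_k\\
&\le u_i(a)+e\,y(T_i).
\end{align*}
Feasibility gives $y(T_i)\le u_i(a)$, which completes the proof.
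\end{proof}

Together with Proposition \ref{prop:lower}, this places the threshold for unbiased auctions with submodular valuations between $2$ and $1+e$. We do not determine its exact value, and the proof gives no efficient algorithm. Some restriction on the valuations is necessary for any finite bound.

\begin{proposition}
For every $\alpha\ge1$, there is an unbiased Chinese auction with two players, two items and monotone valuations that has no $\alpha$-equilibrium.
\end{proposition}

\begin{proof}
Use the tickets of Proposition \ref{prop:lower} with $G>\alpha$. Player 2 keeps her valuation. Player 1 values the pair of items at $1$ and each single item at $0$. If player 2 shares a basket with the heavy ticket, she can improve by a factor of at least $G$, as before. Otherwise player 1 gets at most $1/(G+1)$. She can get $G/(G+1)$ by putting the heavy ticket with player 2 and the light ticket in the other basket.
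\end{proof}

\appendix
\section{Appendix}

\begin{proof}[Proof of Lemma \ref{lem:ineq}]
Note that $X>0$, since $0<Q\le3X$. The statement is invariant under scaling, so let $Q=1$. Put
\[
g(x)=\frac{2x}{x+Y}-x .
\]
We must show that $z/(Y+z)-z/(1+z)\le g(x)$. Since $X\le2$, we have $g(x)\ge0$. This settles the cases $z=0$ and $Y\ge1$.

Suppose that $z>0$ and $Y<1$. We have $Y+z^2\ge Yz$, because $Y\ge Yz$ if $z\le1$, and $z^2\ge Yz$ otherwise. Hence $(Y+z)(1+z)\ge z(1+2Y)$, and
\[
\frac{z}{Y+z}-\frac{z}{1+z}=\frac{z(1-Y)}{(Y+z)(1+z)}\le\frac{1-Y}{1+2Y}.
\]
The hypotheses $x\le1\le Y+3x$ put $x$ in the interval $[(1-Y)/3,\,1]$, on which $g$ is concave. At the endpoints,
\[
g(1)=\frac{1-Y}{1+Y}\ge\frac{1-Y}{1+2Y},
\qquad
g\Bigl(\frac{1-Y}{3}\Bigr)=\frac{2(1-Y)}{1+2Y}-\frac{1-Y}{3}\ge\frac{1-Y}{1+2Y}.
\]
So $g(x)\ge(1-Y)/(1+2Y)$ on the whole interval, as required.
\end{proof}

\end{document}
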